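# Monotone Price Experimentation under Competition: Near-Minimax Regret in Diagonally Dominant Supermodular Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopolist with a smooth, strongly concave revenue curve can learn its best price without ever raising it, and still attain the unconstrained regret rate $\tilde O(\sqrt T)$ [1]. We show that this fails under competition, and we determine by how much. We consider $N\le T$ firms in a smooth, diagonally dominant market with strategic complements and an equilibrium away from the price floor. Each firm may raise its price at most $K$ times.

Suppose that the $j$th strongest rival of each firm has influence at most $w_j$ on its revenue, where $\sum_j w_j\le1$. Our main result is that, up to logarithmic factors, the minimax regret per firm against best responses is $T\delta^2$, where
$$T\delta^4=1+\frac1{K+1}\sum_j\min\{1,\,w_j^2/\delta^2\}.$$
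The rate is attained when all firms run one algorithm on a common clock, each seeing only its own noisy revenue and knowing neither $N$ nor $w$. The lower bound holds for a planner who observes and controls every firm. For $K=0$, it holds even when demand is known to be linear. For $K=0$ and $w_j=1/N$, the rate grows as $\sqrt{NT}$, peaks at $T^{3/5}$ when $N=T^{1/5}$, and returns to $\sqrt T$ when $N\ge\sqrt T$.

## 1 Introduction

Learning demand requires changing prices, and customers object to paying more than those who came before them. Salem, Gupta and Kamble [1] proposed to reconcile the two by requiring the price path to be monotone. For one seller with a smooth, strongly concave revenue curve, they showed that this costs only logarithmic factors in regret. They later extended the conclusion to several customer groups with separable costs [2]. Their results suggest that a seller can promise never to raise its price at almost no cost to learning.

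Most sellers have competitors, and the competitors are learning too. Consider two firms with demands $(5-3p_i+p_j)/3$ and exact feedback. If they run the same deterministic algorithm, they always post equal prices, so each perceives the revenue curve $p(5-2p)/3$. An algorithm that works for a monopolist then leads both firms to the cartel price $5/4$, whereas the equilibrium price is $1$. This kind of confounding is well known [13, 14, 15].

An unconstrained firm removes the confounding by moving its price up and down at random, so that its changes are uncorrelated with those of its rivals. A firm that has promised never to raise its price cannot do this. We ask whether the fluctuations are *necessary*, and if so, how many are needed.

We answer both questions, up to logarithmic factors, for smooth, diagonally dominant markets with strategic complements (Definition 1). The answer depends on the *effective number of rivals* at accuracy $z$,
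$$d(z)=\sum_j\min\{1,\,w_j^2/z^2\}.$$
A rival whose influence exceeds $z$ counts fully, and a weaker rival counts fractionally. Monotonicity multiplies the regret by $\sqrt{1+d(\delta)}$, where $\delta$ is the accuracy that the firms finally reach. Restoring the $\sqrt T$ rate takes about $d(T^{-1/4})$ price increases per firm. Thus monotonicity is nearly free for a monopolist and among very many small rivals, but polynomially costly in between.

The lower bound has a geometric cause. All monotone price paths lie close to one subspace of low dimension. As a result, only a limited number of firms can have a path that is statistically distinguishable from a combination of their rivals' paths. Adaptivity, randomization and data sharing do not remove this limit.

The upper bound keeps the conservative gradient step of [1] but uses a different gradient estimate. Each firm cuts its price at a random moment and compares the resulting change in revenue with the change at a neighboring moment when it did nothing. A coin decides which moment comes first, so the error caused by the rivals is symmetric. A quartile of repeated estimates is therefore conservative, whatever the size of that error. The spread of the estimates also tells the firm how large its experiments should be.

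Section 2 reviews related work, and Section 3 gives the model. Section 4 presents STAGGERED GRADIENT DESCENT and its guarantee. Section 5 proves the lower bound and derives the rates in Table 1. Section 6 lists open questions.

| Influence bounds | Price increases per firm | Regret per firm |
|---|---|---|
| no rivals | $0$ | $\sqrt T$ [1] |
| any $w$ | unlimited | $\sqrt T$ |
| $w_j=1/N$, $\;N\le T^{1/5}$ | $0$ | $\sqrt{NT}$ |
| $w_j=1/N$, $\;T^{1/5}\le N\le T^{1/2}$ | $0$ | $T^{2/3}N^{-1/3}$ |
| $w_j=1/N$, $\;T^{1/2}\le N\le T$ | $0$ | $\sqrt T$ |
| any $w$ | $K$ | $T\delta^2$, with $\delta$ from (1) |

**Table 1:** Minimax rates, up to logarithmic factors, over the markets of Definition 1. The rows with no price increases remain valid when demand is known to be linear.

## 2 Related Work

**Monotone and limited price changes.** The closest works are [1, 2], in which the feedback for each decision depends on that decision alone. For a single Lipschitz unimodal objective, Chen [3] and Jia, Li and Ravi [4] showed that monotonicity raises the regret to $\tilde\Theta(T^{3/4})$. Their obstruction is the risk of overshooting an optimum that gives no advance warning. In our markets each firm's own objective is smooth and strongly convex, and the obstruction is confounding. Limits on the total number of changes made by a single learner are studied in [5, 6].

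**Learning under competition.** Without trajectory constraints, bandit learning converges in strongly monotone games [7], with optimal squared error $\tilde O(T^{-1/2})$ in fixed dimension [8]. In competitive pricing, regret of order $\sqrt T$ is known for linear demand [9] and under coordinated experimentation [10]. Regret $\tilde O(N^{3/2}T^{5/7})$ is known for single-index demand [11], and we use the same regret notion as that paper. These algorithms move prices in both directions.

With known payoffs, monotone convergence of best responses in supermodular games goes back to Topkis [12]. Ignoring rivals, or experimenting in step with them, can lead away from equilibrium [13, 14, 15]. Those results concern particular learning rules, whereas our lower bound covers every policy that respects the constraint. We know of no earlier regret analysis of competing learners with monotone prices.

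**Experimental design and sketching.** Irreversible treatments are studied as staggered rollouts [16, 17], where the target is an effect pooled over units. Here every firm needs its own derivative. Our estimator uses the random buckets and signs of CountSketch [18], together with Hadamard perturbations as in [19]. Our lower bound uses ridge leverage scores and their relation to low-rank approximation [20]. It also uses a geometric partition in the style of Birgé [21].

## 3 Problem Formulation and Preliminaries

**Problem Formulation.** There are $T\ge4$ periods and $N\le T$ firms. In period $t$, firm $i$ posts a discount $x_{t,i}\in[0,1]$ from its highest price. Its cost, or negative revenue, is $f_i(x_t)$, and it observes
$$Y_{t,i}=f_i(x_t)+\varepsilon_{t,i}.$$
Given everything that precedes the observations of period $t$, the noise has mean zero and variance at most $1$.

A *reversal* of firm $i$ is a period with $x_{t+1,i}<x_{t,i}$, that is, a price increase. A *$K$-reversal policy* makes at most $K$ reversals per firm, for all possible observations and random draws. The case $K=0$ is the constraint of [1]. The regret of firm $i$ is
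$$\mathrm{Reg}_i=\mathbb E\sum_{t=1}^T\Big[f_i(x_t)-\min_{z\in[0,1]}f_i(z,x_{t,-i})\Big].$$

Write $G_i=\partial_if_i$. The norm $\|\cdot\|$ is the supremum norm, for both vectors and functions, and $|\cdot|$ is the Euclidean norm. Fix constants $0<\alpha\le1$ and $\beta\ge3$. An *influence profile* is a sequence $w_1\ge\dots\ge w_{N-1}\ge0$ with $\sum_jw_j\le1$.

**Definition 1** (markets). The class $\mathcal F(w)$ consists of the tuples of $C^2$ functions $f_1,\dots,f_N$ on $[0,1]^N$ that satisfy the following.

- **(A1) Complements and diagonal dominance.** For every $i$, $\partial_{ij}f_i\le0$ for $j\ne i$, and $\sum_j\partial_{ij}f_i\ge\alpha$.
- **(A2) Smoothness.** For every $i$, $\max_j\|\partial_{jj}f_i\|\le\beta$ and $\sum_{j\ne k}\|\partial_{jk}f_i\|\le\beta$.
- **(A3) Influence.** For every $i$, the numbers $\|\partial_jf_i\|$ with $j\ne i$, sorted in decreasing order, are at most $w_1,\dots,w_{N-1}$.
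- **(A4) Room to experiment.** There is $x^*\in[0,3/4]^N$ with $G_i(x^*)=0$ for all $i$.

Condition (A1) says that a rival's price cut encourages a cut in response, but by less than one for one. Condition (A3) does not say which rivals are the strong ones.

Given $T$, $K$ and $w$, let $\delta$ be the positive solution of
$$T\delta^4=1+\frac{d(\delta)}{K+1},\qquad\text{where}\quad d(z)=\sum_{j=1}^{N-1}\min\Big\{1,\frac{w_j^2}{z^2}\Big\}.\tag{1}$$
It is unique because $d$ is nonincreasing. Since $d(z)\le\min\{N-1,1/z\}$, we have $T^{-1/4}\le\delta\le1$ and $d(\delta)\le T^{1/4}$. Throughout, $L=\lceil\log_2T\rceil$.

**Preliminaries.** Let $\rho=1-\alpha/\beta$, and define
$$\mathrm{over}(x)=\max_i(x_i-x_i^*)_+,\qquad \mathrm{under}(x)=\max_i(x_i^*-x_i)_+.$$
An exact gradient step contracts these two errors separately.

**Lemma 1.** *For a market in $\mathcal F(w)$, every $i$, and all $x,y\in[0,1]^N$:*

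1. $|G_i(x)-G_i(y)|\le2\beta\|x-y\|$;
2. $-\rho\,\mathrm{under}(x)\le x_i-G_i(x)/\beta-x_i^*\le\rho\,\mathrm{over}(x)$;
3. $f_i(x)-\min_zf_i(z,x_{-i})\le(2\beta^2/\alpha)\|x-x^*\|^2$.

*Moreover, $x^*$ is the unique pure Nash equilibrium.*

The proof is in Appendix A.

## 4 The Decentralized Case

In this section the firms share a clock and know $T,K,\alpha,\beta$. Each sees only its own observations, and their random draws are independent. They use the constants
$$R=128L,\qquad S=L\lceil\beta L/\alpha\rceil,\qquad P=RL^2S,\qquad\Lambda=20\beta R+322\sqrt P,\qquad\tau_0=2^{\lfloor L/2\rfloor}.$$
Let $Q$ be the largest power of two with $P(Q-1)\le K$. In particular, $Q=1$ when $K=0$.

### 4.1 Staggered Secants

The basic experiment is a *probe*. All firms perform it together, with common parameters $M\le\tau$ that are powers of two. Put $\ell=\min\{Q,M\}$ and $B=M/\ell$. Let $H$ be the Sylvester–Hadamard matrix of order $\ell$, which has entries $\pm1$ and orthogonal rows.

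A probe lasts $3\tau$ periods. It consists of $B$ consecutive *blocks*. Each block consists of $\ell$ *triples*, and each triple consists of three segments of $\tau/M$ periods.

Firm $i$ enters with a discount $y_i$ and a *lag* $h_i$, which is the size of its experimental price cut. It draws a uniform *bucket* $(b,q)\in[B]\times[\ell]$ and an independent uniform sign $s$. It then posts $y_i$ plus the following offset:

- before block $b$, the offset is $0$;
- in triple $r$ of block $b$, the three offsets are $(0,h_i,h_i)$ if $sH_{qr}=1$, and $(0,0,h_i)$ otherwise;
- after block $b$, the offset is $h_i$.

The firm leaves the probe at $y_i+h_i$, having made $\ell-1$ reversals. When $Q=1$, it simply cuts its price once.

Let $\bar Y_{r,0},\bar Y_{r,1},\bar Y_{r,2}$ be the firm's average observations in the segments of triple $r$ of its block. Its gradient estimate and noise allowance are
$$Z=\frac{s}{\ell h_i}\sum_{r=1}^\ell H_{qr}\big(2\bar Y_{r,1}-\bar Y_{r,0}-\bar Y_{r,2}\big),\qquad a=\frac{10}{h_i}\sqrt{\frac B\tau}.\tag{2}$$

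**Lemma 2.** *Consider a market in $\mathcal F(w)$. Suppose that a probe starts at $y$, and that $h_j\le\bar h$ and $y_j+\bar h\le1$ for all $j$. Conditionally on the past, the following hold for firm $i$.*

1. *Each of the events $Z+a\ge G_i(y)-6\beta\bar h$ and $Z-a\le G_i(y)+6\beta\bar h$ has probability at least $7/16$.*
2. *If $h_i=\bar h$ and $M\ge16\,d(\delta)$, then $|Z-G_i(y)|\le8\beta\bar h+\delta+a$ with probability at least $7/8$.*

**Proof of Lemma 2.** For an offset vector $u$, let $F(u)=f_i(y_i,y_{-i}+u_{-i})$. By Lemma 1,
$$\big|f_i(y+u)-F(u)-u_iG_i(y)\big|\le2\beta\bar h\,u_i.$$
In triple $r$ of its block, the firm's own offsets, combined with weights $(-1,2,-1)$, give $h_isH_{qr}$. Substituting in (2) yields
$$Z=G_i(y)+sJ+e+\xi,\qquad |e|\le6\beta\bar h.$$
Here $\xi$ is the contribution of the noise, and
$$J=\frac1{\ell h_i}\sum_rH_{qr}\big(2F(u^{r,1})-F(u^{r,0})-F(u^{r,2})\big),$$
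where $u^{r,0},u^{r,1},u^{r,2}$ are the offset vectors in that triple.

Given the draws, $\xi$ is a weighted sum of martingale differences, so $\mathbb E\xi^2\le6B/(\tau h_i^2)$. By Chebyshev's inequality, $\Pr(|\xi|>a)\le1/16$. The quantity $J$ is determined by $(b,q)$ and the rivals' draws, so it is independent of $s$. Hence $sJ\ge0$ and $sJ\le0$ each have probability at least $1/2$. This proves part 1.

For part 2, let $c_j=F(h_j\mathbf e_j)-F(0)$, so that $|c_j|\le\bar h\|\partial_jf_i\|$. If $u_j\in\{0,h_j\}$ for all $j$, then
$$F(u)-F(0)-\sum_{j\ne i}c_j\mathbf 1\{u_j=h_j\}=\int_0^1\sum_{j\ne i}u_j\big[\partial_jF(tu)-\partial_jF(tu_j\mathbf e_j)\big]\,dt.$$
By (A2), the right side is at most $\beta\bar h^2/2$ in absolute value. Replacing $F$ by this additive approximation therefore changes $J$ by at most $2\beta\bar h$.

After the replacement, a rival in another block contributes nothing, because its offset is constant during block $b$. A rival $j$ in block $b$, with row $q_j$ and sign $s_j$, contributes
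$$\frac{c_js_j}{\ell\bar h}\sum_rH_{qr}H_{q_jr}=\frac{c_js_j}{\bar h}\,\mathbf 1\{q_j=q\}.$$
Thus only the rivals in the same bucket remain.

Call a rival *heavy* if $\|\partial_jf_i\|>\delta$, and *light* otherwise. The probability that some heavy rival shares the bucket is at most the number of heavy rivals divided by $M$. The total contribution of the light rivals has second moment at most $\sum_{j\text{ light}}\|\partial_jf_i\|^2/M$. By Chebyshev's inequality and (A3),
$$\Pr\big(|J|>2\beta\bar h+\delta\big)\le\frac{d(\delta)}M\le\frac1{16}.$$
Together with the bound on $\xi$, this proves part 2. $\square$

### 4.2 Adaptive Lag Sizes under Competition

The right lag is of order $\delta$, and the right number of buckets is of order $1+d(\delta)$. The firms know neither. Algorithm 1 tries every number of buckets. It starts with a small lag and doubles it whenever the resulting interval estimate is too wide. Its lags therefore grow, whereas those of [1] shrink.

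> **Algorithm 1: STAGGERED GRADIENT DESCENT (firm $i$)**
>
> **Input:** $T,K,\alpha,\beta$. Set $x_i\leftarrow0$ and $h_i\leftarrow T^{-1/4}$.
>
> For each *epoch* $\tau=\tau_0,2\tau_0,4\tau_0,\dots$, repeat the following *stage* $S$ times.
>
> 1. For each $M\in\{1,2,4,\dots,\tau_0\}$, perform $R$ probes with parameters $(M,\tau)$. Each probe increases $x_i$ by $h_i$. Let $Z_M^+$ and $Z_M^-$ be the $(R/4)$th largest and $(R/4)$th smallest estimates, and let $a_M$ be the allowance in (2).
> 2. Set $U_i\leftarrow\min_M(Z_M^++a_M)$ and $V_i\leftarrow\max_M(Z_M^--a_M)$.
> 3. Set $x_i\leftarrow x_i+(-U_i)_+/\beta$.
> 4. If $U_i-V_i\le\Lambda h_i\sqrt{T/\tau}$, the firm *passes*. Otherwise set $h_i\leftarrow2h_i$.
>
> Post any discount above $1$ as $1$. Stop after $T$ periods.

**Theorem 1.** *Algorithm 1 makes at most $K$ reversals. If all firms run it in a market from $\mathcal F(w)$, then*
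$$\max_i\mathrm{Reg}_i\;\le\;\frac{2\beta^2}{\alpha}\,\mathbb E\sum_{t=1}^T\|x_t-x^*\|^2\;\le\;C\,T\delta^2\log^{10}T,$$
*where $C$ depends only on $\alpha$ and $\beta$.*

**Proof of Theorem 1.** Every epoch that begins has $2\le\tau\le T$. Hence there are at most $L$ epochs and $LS$ stages. Each stage has at most $RL$ probes, for a total of at most $P$. Reversals occur only inside probes, so each firm makes at most $P(Q-1)\le K$ of them. The first inequality of the theorem follows from Lemma 1.

Let $h^*$ be the smallest number of the form $2^kT^{-1/4}$, with $k\ge0$ an integer, that is at least $\delta$. Then $h^*<2\delta$. Since $P=O(L^5)$, it suffices to bound the expected sum by $O(TP^2h^{*2})$. This is trivial if $9Ph^*>1/4$, so assume that
$$9Ph^*\le1/4.\tag{3}$$
In particular $T^{1/4}\ge36P$, which gives $32T^{1/4}\le\tau_0$. For the analysis, we let the final stage run to completion.

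Call a stage *regular* if its starting point $x$ and its lags satisfy $h_j\le h^*$ and $x_j+RLh^*\le1$ for all $j$. Let $\hat x$ be the point after step 1, and $x'$ the point after step 3. Put $\Delta=8\beta RLh^*$.

**Claim 1** (interval estimates). *Given the past, a regular stage has both of the following properties with probability at least $1-3NLe^{-4L}$:*

*(a) $V_i-\Delta\le G_i(\hat x)\le U_i+\Delta$ for all $i$;*

*(b) every firm with $h_i=h^*$ passes.*

*Proof of Claim 1.* Suppose that each of $R$ successive events has conditional probability at least $p$. By the Azuma–Hoeffding inequality, more than $(p-1/8)R$ of them occur, except with probability $e^{-R/32}=e^{-4L}$. We apply this to the events of Lemma 2, with $\bar h=h^*$, for each firm and each $M$. There are at most $3NL$ applications. Assume that all succeed.

Every probe starts within $RLh^*$ of $\hat x$. By Lemma 1 and part 1 of Lemma 2, for each $M$ at least $R/4$ estimates satisfy $Z+a_M\ge G_i(\hat x)-\Delta$. So does $Z_M^+$. The argument for $Z_M^-$ is symmetric, and (a) follows.

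For (b), take the smallest power of two $M\ge1$ with $M\ge16d(\delta)$. This value is tried, because $M\le32T^{1/4}\le\tau_0$. The maximality of $Q$ gives $Q\ge(K+1)/(2P)$. By (1),
$$B\le\max\Big\{1,\frac{64P\,d(\delta)}{K+1}\Big\}\le64P\,T\delta^4,\qquad\text{so}\qquad a_M\le80\sqrt P\,h^*\sqrt{T/\tau}.$$
The $R$ probes with this $M$ start within $Rh^*$ of the first one. By part 2 of Lemma 2, more than $3R/4$ of their estimates lie in one interval of half-width $8\beta h^*+2\beta Rh^*+\delta+a_M$. That interval contains $Z_M^+$ and $Z_M^-$. Therefore
$$U_i-V_i\le20\beta Rh^*+2\delta+4a_M\le\Lambda h^*\sqrt{T/\tau}.\qquad\square$$

**Claim 2** (overshooting). *With probability at least $1-3/T$, every stage is regular and satisfies (a) and (b), and $\mathrm{over}(x_t)\le9Ph^*$ for all $t$.*

*Proof of Claim 2.* The first stage is regular by (3). Consider a regular stage that satisfies (a) and (b). By (b), no lag grows beyond $h^*$. By (a),
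$$x_i'\le\max\big\{\hat x_i,\ \hat x_i-G_i(\hat x)/\beta+\Delta/\beta\big\}.$$
Lemma 1 then gives
$$\mathrm{over}(x')\le\mathrm{over}(\hat x)+\Delta/\beta\le\mathrm{over}(x)+9RLh^*.$$
During the first $k$ such stages, the overshoot is therefore at most $9kRLh^*$. If $k<LS$, then (A4) and (3) show that the next stage is regular. At most $T$ stages begin, so the probability of a first failure is at most $3TNLe^{-4L}\le3/T$. $\square$

The complement of this event contributes at most $3$ to the expected sum. We work on the event from now on.

**Claim 3** (progress). *At the end of a completed epoch $\tau$, we have $\mathrm{under}(x)=O\big(h^*\sqrt{PT/\tau}\big)$.*

*Proof of Claim 3.* Let $e_\tau=(\Delta+\Lambda h^*\sqrt{T/\tau})/\beta$, which is $O(h^*\sqrt{PT/\tau})$. If firm $i$ passes, then (a) gives $U_i\le G_i(\hat x)+\beta e_\tau$. Since $x_i'\ge\hat x_i-U_i/\beta$, Lemma 1 gives
$$x_i^*-x_i'\le\rho\,\mathrm{under}(\hat x)+e_\tau.$$
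The lags stay between $T^{-1/4}$ and $1$, so each firm fails to pass at most $L/4$ times in total. Hence every firm passes at least once in any $L$ consecutive stages. Discounts never fall below their values at the start of an earlier stage. So if $\mathrm{under}(x)=z$ before $L$ consecutive stages of the epoch, it is at most $\rho z+e_\tau$ after them.

The epoch contains $\lceil\beta L/\alpha\rceil$ such groups of stages. At its end, $\mathrm{under}(x)\le e^{-L}+(\beta/\alpha)e_\tau$. $\square$

**Claim 4** (total error). $\sum_t\|x_t-x^*\|^2=O(TP^2h^{*2})$.

*Proof of Claim 4.* By Claim 2, $\sum_t\mathrm{over}(x_t)^2\le81TP^2h^{*2}$. It remains to sum $\mathrm{under}(x_t)^2$.

Epoch $\tau$ lasts at most $3\tau RLS$ periods. The first epoch contributes $O(P\sqrt T)$, and $\sqrt T\le Th^{*2}$. By Claim 3, applied to the preceding epoch, each later epoch contributes
$$O\big(\tau RLS\cdot h^{*2}PT/\tau\big)=O\big(RLS\cdot PTh^{*2}\big).$$
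There are at most $L$ epochs, and $L\cdot RLS=P$. This proves the claim and the theorem. $\square$

## 5 The Centralized Case

We now let a planner choose all prices from all past observations, knowing $N$ and $w$. The planner cannot improve on Theorem 1 by more than logarithmic factors.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $T\ge4$, $N\le T$, $K\ge0$, influence profile $w$, and centralized $K$-reversal policy, some market in $\mathcal F(w)$ with independent standard Gaussian noise satisfies*
$$\frac1N\sum_{i=1}^N\mathrm{Reg}_i\ge\frac{c\,T\delta^2}{\log T}.$$
*If $K=0$, the market can be taken to have linear demand for substitute goods.*

### 5.1 Confounding among Paths with Few Reversals

Let $A$ be a matrix with columns $u_1,\dots,u_n\in\mathbb R^T$, one for each firm, and let $0<\nu\le\sigma$. Suppose that firm $i$ observes $A\theta_i$ plus standard Gaussian noise. Its own coefficient $\theta_{ii}$ has prior $\mathcal N(0,\sigma^2)$, and its other coefficients have prior $\mathcal N(0,\nu^2)$, all independently. Call firm $i$ *informed* if the posterior variance of $\theta_{ii}$ is less than $\sigma^2/2$.

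**Lemma 3.** *For every subspace $\mathcal E\subseteq\mathbb R^T$, the number of informed firms is at most*
$$\frac{2\sigma^2}{\nu^2}\dim\mathcal E+2\sigma^2\sum_{j=1}^n\mathrm{dist}(u_j,\mathcal E)^2.$$

**Proof of Lemma 3.** Integrating out the other coefficients shows that the posterior precision of $\theta_{ii}$ is $\sigma^{-2}+\kappa_i$, where
$$\kappa_i=u_i^\top\Big(I+\nu^2\sum_{j\ne i}u_ju_j^\top\Big)^{-1}u_i.$$
Let $W=\nu^2AA^\top(I+\nu^2AA^\top)^{-1}$. By the Sherman–Morrison formula,
$$\operatorname{tr}W=\sum_i\nu^2u_i^\top(I+\nu^2AA^\top)^{-1}u_i=\sum_i\frac{\nu^2\kappa_i}{1+\nu^2\kappa_i}.$$
An informed firm has $\kappa_i>\sigma^{-2}$, so it contributes at least $\nu^2/(2\sigma^2)$ to this sum.

On the other hand, $W\preceq I$ and $W\preceq\nu^2AA^\top$. Apply the first bound on an orthonormal basis of $\mathcal E$, and the second on an orthonormal basis of $\mathcal E^\perp$. This gives $\operatorname{tr}W\le\dim\mathcal E+\nu^2\sum_j\mathrm{dist}(u_j,\mathcal E)^2$. $\square$

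The next lemma provides one subspace that serves all admissible paths at once. This is why adaptive choices of the paths do not help.

**Lemma 4.** *For every real $r>0$, there are subspaces $\mathcal E_1,\mathcal E_2\subseteq\mathbb R^T$ of dimension at most $r$ such that:*

1. *every $u\in[-\delta,\delta]^T$ with at most $K$ reversals satisfies $\mathrm{dist}(u,\mathcal E_1)^2\le T\delta^2\min\{1,32(K+1)/r\}$;*
2. *every nondecreasing $u\in\mathbb R^T$ satisfies $\mathrm{dist}(u,\mathcal E_2)^2\le|u|^2\min\{1,32L/r\}$.*

The proof is in Appendix A.

### 5.2 From Confounding to Regret

**Proof of Theorem 2.** Write $d=d(\delta)$. If $d>0$, choose $m$ to maximize $m\min\{1,w_m^2/\delta^2\}$, and put $\omega=\min\{w_m,\delta\}$. The $j$th term of $d$ is at most $1/j$ times this maximum, and $\sum_{j<N}1/j\le2L$. Therefore
$$m\omega^2/\delta^2\ge d/(2L),\qquad m\omega\le1.$$
If $d=0$, take $m=0$ and $\omega=\delta$. The same inequalities hold, and we read $1/d$ as $\infty$.

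Form $\lfloor N/n\rfloor$ disjoint clusters of $n=m+1$ firms. Together they contain at least half of the firms. Let $C(i)$ be the cluster of firm $i$. For a small absolute constant $c_0$, set
$$\sigma^2=\frac{c_0\delta^2}L,\qquad\nu^2=\frac{c_0\omega^2}L,\qquad r=\frac{n\nu^2}{16\sigma^2}\ge\frac d{32L}.$$
For each clustered firm $i$, draw $\theta_{ii}\sim\mathcal N(0,\sigma^2)$ and $\theta_{ij}\sim\mathcal N(0,\nu^2)$ for $j\in C(i)\setminus\{i\}$, all independently.

Let $\eta=1/100$. Let $\Omega$ be the event that $|\theta_{ii}|\le\eta\delta$ and $|\theta_{ij}|\le\eta\omega$ for all these coefficients. Since $N\le2^L$, a small enough $c_0$ gives
$$\Pr(\Omega^c)\le2N^2e^{-\eta^2L/(2c_0)}\le1/20.$$

Write $v_i=x_i-1/2$. In both constructions below, the observation of a clustered firm $i$ in period $t$ will have the form
$$(\text{known function of }x_t)+\sum_{j\in C(i)}\theta_{ij}u_{t,j}+\mathcal N(0,1),\tag{4}$$
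where $u_{t,j}$ is a known increasing function of $v_{t,j}$.

Condition on the full transcript, including the policy's random draws. As a function of the coefficients, its likelihood is the product of the Gaussian densities from (4). The posterior is therefore the same Gaussian law as for a fixed design with the realized paths, and Lemma 3 applies in each cluster. Let $i$ be a uniformly random clustered firm. For any fixed subspace $\mathcal E$ of dimension at most $r$, we obtain
$$\Pr(\Omega,\ i\text{ informed})\le\tfrac18+2\sigma^2\,\mathbb E\big[\mathbf 1_\Omega\,\mathrm{dist}(u_i,\mathcal E)^2\big].\tag{5}$$
We will also use the following consequence of (1):
$$T\delta^4\min\{1,(K+1)/d\}\le2.\tag{6}$$

For a random array $z=(z_{t,i})$, define the seminorm $\|z\|_*=(\mathbb E[\mathbf 1_\Omega z_{t,i}^2])^{1/2}$, where $t$ is also uniformly random. We regard $G=(G_i(x_t))$, $v=(v_{t,i})$ and $\vartheta=(\theta_{ii})$ as such arrays. Note that $\|\vartheta\|_*\le\sigma$.

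**Claim 5** (estimation error). *If $\Pr(\Omega,\ i\text{ informed})\le1/4$, then every array $\hat\vartheta$ computed from the transcript satisfies $\|\hat\vartheta-\vartheta\|_*\ge\sigma/8$.*

*Proof of Claim 5.* For an uninformed firm, the posterior density of $\theta_{ii}$ is at most $1/(\sigma\sqrt\pi)$. An interval of length $\sigma/2$ thus has posterior probability less than $0.3$. Hence
$$\Pr\big(\Omega,\ |\hat\vartheta_{t,i}-\theta_{ii}|\ge\sigma/4\big)\ge0.95-0.25-0.3>1/4.\qquad\square$$

**Claim 6** (any $K$). *Let $\psi(z)=\delta\tanh(z/\delta)$. Give the clustered firms the costs*
$$f_i(x)=v_i^2+\sum_{j\in C(i)}\theta_{ij}\psi(v_j),$$
*and give the other firms the costs $v_i^2$. On $\Omega$, this market lies in $\mathcal F(w)$. Every $K$-reversal policy has $\|G\|_*\ge\sigma/20$.*

*Proof of Claim 6.* We have $|\psi|\le\delta$, $0<\psi'\le1$ and $|\psi''|\le1/\delta$. On $\Omega$, it follows that $\partial_{ii}f_i\in[1,3]$ and $|\partial_{jj}f_i|\le\eta$ for $j\ne i$. All mixed derivatives vanish. Each firm is affected by at most $m$ rivals, each with influence at most $w_m$. Finally, $G_i=2v_i+\theta_{ii}\psi'(v_i)$ has a zero with $|v_i|\le\eta$. So (A1)–(A4) hold.

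The observations have the form (4) with $u_{t,j}=\psi(v_{t,j})$. Each path $u_j$ lies in $[-\delta,\delta]^T$ and has at most $K$ reversals. By part 1 of Lemma 4 and (6), the last term of (5) is at most
$$2\sigma^2\cdot T\delta^2\cdot1024L\min\{1,(K+1)/d\}\le4096\,c_0\le1/8,$$
provided that $c_0$ is small enough. So Claim 5 applies.

Set $\hat\vartheta_{t,i}=-2v_{t,i}/\psi'(v_{t,i})$ if $|v_{t,i}|\le\delta$, and $\hat\vartheta_{t,i}=0$ otherwise. In the first case, $G_i(x_t)=\psi'(v_{t,i})(\theta_{ii}-\hat\vartheta_{t,i})$ and $\psi'(v_{t,i})\ge2/5$. In the second case, $|G_i(x_t)|\ge\delta\ge|\theta_{ii}|$ on $\Omega$. Thus $\|G\|_*\ge\frac25\|\hat\vartheta-\vartheta\|_*\ge\sigma/20$. $\square$

Under linear demand, a large price change is more informative than a small one. We control this by showing that a policy with small regret has paths of small norm.

**Claim 7** (linear demand). *Let $K=0$, let the prices be $p_i=1-v_i$, and let $f_i=-p_iD_i$. Give the clustered firms the demands*
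$$D_i=1+(1+\theta_{ii})v_i-\sum_{j\in C(i)\setminus\{i\}}\gamma_{ij}v_j,\qquad\gamma_{ij}=\frac\omega3-\theta_{ij},$$
*and give the other firms the demands $1+v_i$. On $\Omega$, this market lies in $\mathcal F(w)$. Every monotone policy has $\|G\|_*\ge\sigma/20$.*

*Proof of Claim 7.* For a clustered firm,
$$G_i=2(1+\theta_{ii})v_i-\sum_{j\in C(i)\setminus\{i\}}\gamma_{ij}v_j-\theta_{ii}.$$
Within a cluster, let $\Gamma$ be the matrix with zero diagonal and all other entries $\omega/3$. Let $\Xi$ have diagonal entries $2\theta_{ii}$ and other entries $\theta_{ij}$. Then
$$G+\vartheta=(2I-\Gamma+\Xi)v.\tag{7}$$
The absolute row and column sums of $\Gamma$ are at most $1/3$. On $\Omega$, those of $\Xi$ are at most $3\eta$. The same bounds hold for the operator norms. Hence $2I-\Gamma+\Xi$ has an inverse of norm at most $1$, in both the Euclidean and the supremum norm. In particular, $G$ vanishes at a point with $\|v\|\le\eta$, which gives (A4).

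On $\Omega$ we also have $0<\gamma_{ij}\le2\omega/3$ and $\sum_j\gamma_{ij}\le2/3$. These bounds give (A1) and (A2), and show that the goods are substitutes. They also give $|\partial_jf_i|=p_i\gamma_{ij}\le\omega$, which is (A3).

Now reveal to the planner each demand $D_i$, with independent Gaussian noise of variance $1/4$. This can only help. Since $p_i\le3/2$, the planner can reproduce the original feedback by multiplying by $-p_i$ and adding Gaussian noise of variance $1-p_i^2/4$. Twice the revealed demand has the form (4), with the nondecreasing paths $u_{t,j}=2v_{t,j}$.

Suppose that $\|G\|_*<\sigma/20$. By (7), $\|v\|_*\le\|G\|_*+\|\vartheta\|_*\le2\sigma$, so $\mathbb E[\mathbf 1_\Omega|u_i|^2]\le16\sigma^2T$. By part 2 of Lemma 4 and (6), the last term of (5) is at most
$$2\sigma^2\cdot16\sigma^2T\cdot1024L^2\min\{1,1/d\}\le65536\,c_0^2\le1/8.$$
Apply Claim 5 to $\hat\vartheta=(2I-\Gamma)v$. By (7), $\hat\vartheta-\vartheta=G-\Xi v$. Therefore
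$$\sigma/8\le\|G\|_*+3\eta\|v\|_*<0.11\,\sigma,$$
a contradiction. $\square$

In both constructions, on $\Omega$, the function $f_i(\cdot,x_{-i})$ has second derivative in $[1,3]$ and an interior minimizer. (In the linear case, the minimizer has $|v_i|\le(\eta+1/3)/(2-2\eta)<1/2$.) The point $x_i-G_i(x)/3$ lies between $x_i$ and that minimizer, and moving to it lowers the cost by at least $G_i(x)^2/6$.

At least half of the firms are clustered, so
$$\mathbb E_\theta\Big[\mathbf 1_\Omega\,\frac1N\sum_i\mathrm{Reg}_i\Big]\ge\frac T{12}\|G\|_*^2\ge\frac{c_0\,T\delta^2}{4800\,L}.$$
Some choice of coefficients in $\Omega$ has average regret at least this large. $\square$

**Corollary 1.** *The following statements about $\mathcal F(w)$ hold up to logarithmic factors, for centralized and decentralized policies alike.*

1. *If $w_j=1/N$ for all $j$, the minimax regret per firm is*
$$\sqrt T+\min\Big\{\sqrt{\frac{NT}{K+1}},\ \frac{T^{2/3}}{((K+1)N)^{1/3}}\Big\}.$$
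2. *For $K=0$, the largest minimax regret over all $N\le T$ and all $w$ is $T^{3/5}$.*
3. *Regret $\sqrt T$ is attainable if and only if $K+1\ge d(T^{-1/4})$.*

**Proof of Corollary 1.** For part 1, substitute $d(\delta)=(N-1)\min\{1,(N\delta)^{-2}\}$ in (1).

For part 2, the bounds $d(\delta)\le1/\delta$ and $\delta\le1$ give $T\delta^5\le2$. Part 1 with $N=\lceil T^{1/5}\rceil$ gives the matching lower bound.

For part 3, if $K+1\ge d(T^{-1/4})$, then $T\delta^4\le2$. Conversely, suppose that $T\delta^2\le\lambda\sqrt T$ for some $\lambda\ge1$. Then $d(\delta)\ge d(T^{-1/4})/\lambda$ and $T\delta^4\le\lambda^2$. By (1), $K+1\ge d(T^{-1/4})/\lambda^3$. $\square$

## 6 Conclusion and Open Questions

Under competition, price fluctuations let a firm separate the effect of its own price from the effects of its rivals' prices. For the markets of Definition 1, equation (1) determines the cost of limiting those fluctuations, up to logarithmic factors that we have not tried to optimize.

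Several questions remain. For $K\ge1$, our lower bound uses nonlinear cross effects, and we do not claim it for linear demand. There, a few large and brief price cuts may be much more useful. Our algorithm needs a common clock and assumes that every firm follows it, so it would be valuable to allow late entry and rivals that react within a probe. Finally, we do not know the minimax rates without strategic complements, or without diagonal dominance, where several equilibria can coexist.

## References

[1] J. Salem, S. Gupta, and V. Kamble, "Taming wild price fluctuations: Monotone stochastic convex optimization with bandit feedback," arXiv:2103.09287, original version, 2021.

[2] J. Salem, S. Gupta, and V. Kamble, "Algorithmic challenges in ensuring fairness at the time of decision," arXiv:2103.09287, revised version.

[3] N. Chen, "Multi-armed bandit requiring monotone arm sequences," NeurIPS, 2021.

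[4] S. Jia, A. Li, and R. Ravi, "Markdown pricing under unknown demand," working paper, 2021.

[5] W. C. Cheung, D. Simchi-Levi, and H. Wang, "Dynamic pricing and demand learning with limited price experimentation," *Operations Research*, 2017.

[6] D. Simchi-Levi and Y. Xu, "Phase transitions in bandits with switching constraints," arXiv:1905.10825.

[7] M. Bravo, D. Leslie, and P. Mertikopoulos, "Bandit learning in concave $N$-person games," NeurIPS, 2018.

[8] W. Ba, T. Lin, J. Zhang, and Z. Zhou, "Doubly optimal no-regret online learning in strongly monotone games with bandit feedback," arXiv:2112.02856.

[9] S. Li, C. Shi, and S. Mehrotra, "LEGO: Optimal online learning under sequential price competition," working paper, 2024.

[10] Y. Yang, Y.-C. Lee, and P.-A. Chen, "Competitive demand learning: A non-cooperative pricing algorithm with coordinated price experimentation," arXiv:2008.05195.

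[11] D. Bracale, M. Banerjee, Y. Sun, and C. Shi, "Revenue maximization under sequential price competition via the estimation of $s$-concave demand functions," arXiv:2503.16737.

[12] D. Topkis, "Equilibrium points in nonzero-sum $n$-person submodular games," *SIAM Journal on Control and Optimization*, 1979.

[13] W. Cooper, T. Homem-de-Mello, and A. Kleywegt, "Learning and pricing with models that do not explicitly incorporate competition," *Operations Research*, 2015.

[14] K. Hansen, K. Misra, and M. Pai, "Algorithmic collusion: Supra-competitive prices via independent algorithms," *Marketing Science*, 2021.

[15] B. Light and W. Wang, "Conjectural variations in competitive dynamic pricing: A learning foundation via experimentation design and feedback structure," arXiv:2602.12888.

[16] R. Xiong, S. Athey, M. Bayati, and G. Imbens, "Optimal experimental design for staggered rollouts," arXiv:1911.03764.

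[17] M. Cortez, M. Eichhorn, and C. L. Yu, "Staggered rollout designs enable causal inference under interference without network knowledge," arXiv:2205.14552.

[18] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," ICALP, 2002.

[19] S. Bhatnagar, M. Fu, S. Marcus, and I-J. Wang, "Two-timescale simultaneous perturbation stochastic approximation using deterministic perturbation sequences," *ACM Transactions on Modeling and Computer Simulation*, 2003.

[20] M. Cohen, C. Musco, and C. Musco, "Input sparsity time low-rank approximation via ridge leverage score sampling," SODA, 2017.

[21] L. Birgé, "On the risk of histograms for estimating decreasing densities," *Annals of Statistics*, 1987.

## A Useful Lemmas

**Proof of Lemma 1.** By (A2), $\sum_j|\partial_jG_i|\le2\beta$, which gives part 1.

Let $\Phi(x)=x-G(x)/\beta$. By (A1) and (A2), the Jacobian of $\Phi$ has nonnegative entries and row sums at most $\rho$. Since $\Phi(x^*)=x^*$, integrating along the segment from $x^*$ to $x$ gives part 2.

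By (A1), $f_i$ is $\alpha$-strongly convex in $x_i$. The gap in part 3 is therefore at most $G_i(x)^2/(2\alpha)$, and part 1 bounds $|G_i(x)|$ by $2\beta\|x-x^*\|$.

Finally, the pure equilibria are the fixed points of $\Phi$ followed by projection onto $[0,1]^N$. This map is a contraction in the supremum norm, and it fixes $x^*$. $\square$

**Proof of Lemma 4.** In each part, take the zero subspace when the minimum equals $1$.

For part 1, we may then assume $r>32$, so that $q=\lfloor r\rfloor\ge r/2$. Partition $[T]$ into at most $q$ intervals of length at most $\lceil T/q\rceil$, and let $\mathcal E_1$ be the span of their indicators. An interval with more than one point has length at most $2T/q$.

The path $u$ decreases by at most $2\delta K$ in total, so its total variation is at most $4\delta(K+1)$. Its oscillation on each interval is at most $2\delta$. The squared oscillations therefore sum to at most $8\delta^2(K+1)$. It follows that
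$$\mathrm{dist}(u,\mathcal E_1)^2\le\frac{2T}q\cdot8\delta^2(K+1)\le\frac{32(K+1)T\delta^2}r.$$

For part 2, we may assume $r>32L$, so that $q=\lfloor r/(4L)\rfloor\ge r/(8L)$. Split each nonempty set $[2^k,2^{k+1})\cap[T]$ into at most $q$ intervals of length at most $\lceil2^k/q\rceil$. Let $\mathcal E_2$ be spanned by the indicators of these intervals and their reflections under $t\mapsto T+1-t$. Its dimension is at most $2q(L+1)\le r$.

Let $z\in\mathbb R^T$ be nonnegative and nonincreasing, and set $z_{T+1}=0$. An interval $[s,e]$ of the partition with $s<e$ has length at most $2s/q$. Replacing $z$ by $z_e$ on this interval incurs a squared error of at most
$$\frac{2s}q(z_s-z_e)^2\le\frac{2s}q(z_s^2-z_e^2)\le\frac2q\sum_{t=s}^{e-1}t\,(z_t^2-z_{t+1}^2).$$
Since $\sum_{t=1}^Tt(z_t^2-z_{t+1}^2)=|z|^2$, we obtain $\mathrm{dist}(z,\mathcal E_2)^2\le2|z|^2/q$. By reflection, the same bound holds for nonnegative nondecreasing $z$.

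A nondecreasing $u$ is the difference $u_+-u_-$ of one sequence of each type, and $|u_+|^2+|u_-|^2=|u|^2$. Hence
$$\mathrm{dist}(u,\mathcal E_2)^2\le\frac{4|u|^2}q\le\frac{32L\,|u|^2}r.\qquad\square$$
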